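# Building Ensemble Learned Bloom Filters: Taking Turns Can Beat Working Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble learned Bloom filter (ELBF) gives each of several learned oracles its own backup filter, so no step of its construction needs to see two oracles at once. We ask how small any data structure with this property can be. We treat the oracles as independent black boxes, allow arbitrary encodings and query algorithms, and count the space used beyond the oracles.

If the builders of the backups work in isolation, the ELBF is within a factor 2 of optimal. It is exactly optimal whenever the Lagrange multiplier of its design problem, suitably normalized, is an integer. If each builder may read the earlier backups, a new design, the relay filter, can be smaller by an unbounded factor. In the limit of many identically distributed oracles we determine the optimal space in this setting exactly. The relay filter attains it in one pass, and no amount of interaction does better when all communication is counted. Finally, the first result needs independence: for a suitable pair of correlated oracles, two isolated linear sketches beat both separate and shared backup filters by an unbounded factor.

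## 1. Introduction

A Bloom filter (Bloom, 1970) answers membership queries on $n$ keys with no false negatives and a small false positive rate (FPR) $\epsilon$. Over a large universe, any such structure needs about $\log_2(1/\epsilon)$ bits per key (Carter et al., 1978).

Learned Bloom filters go below this bound by consulting a classifier, called an oracle, and storing only the keys that it misses (Kraska et al., 2018). Mitzenmacher (2018) added a filter in front of the oracle, Vaidya et al. (2021) used one filter per score region, and Sato & Matsui (2025) arranged several models in a cascade. As for lower bounds, Bercea et al. (2022) treated filters that know the key and query distributions, and Guo & Li (2026) proved a rate-distortion theorem for membership testing. Both bounds concern a single builder who sees all the information.

Lin & Chen (2025) introduced the ELBF, in which each of $k$ oracles has its own backup filter and a query must pass all $k$ branches. They optimized the filter sizes and showed that independent oracles do better with separate backups than with shared backups holding all their missed keys.

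Their design has a further property: *branch $i$ is built from oracle $i$ alone*. This matters when different parties hold different features of the keys, since the size of the backups is then also the communication needed to assemble the filter. The property has a price. With 24 independent oracles, each 90% accurate, and $\epsilon=10^{-3}$, the best ELBF takes 1.13 bits per key. A builder who sees all the oracles can take a majority vote and use less than 0.006. This leads to our question.

> **Q**: Is this gap a defect of the ELBF, or is it forced once each builder sees only one oracle? What is the best that such builders can do?

The answer depends on whether the builders can read each other's output. The first three results below assume independent oracles.

- **Isolated builders (Theorem 3.2).** Let $c\ge1$ be the pivot variable in Lin and Chen's optimization. Every structure with the same FPR as the optimal ELBF uses at least a $c/\lceil c\rceil$ fraction of its space, even if the query algorithm decodes all backups jointly.
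- **Builders who take turns (Theorems 4.1 and 4.2).** We find the exact optimum in the limit of many identically distributed oracles. For binary oracles with error rates $F_P$ and $F_N$, it is $\log_2(1/G(\epsilon))$ bits per key, where $G$ is the polygon through the points $(F_P^s,(1-F_N)^s)$, $s=0,1,2,\dots$. This is strictly less than any ELBF uses.
- **Isolated builders who see $g$ oracles each (Theorem 5.1).** In the same limit, if $K=(1-F_P)/F_N$ is an integer, the optimum is exactly $\log_2(1/\epsilon)/K^g$.
- **Correlated oracles (Theorem 5.2).** There are pairs of oracles for which isolated builders need only 10 bits per key, while separate or shared backup filters need $\frac12\log_2(1/\epsilon)$.

In the example above, isolated builders need more than 1.10 bits per key, and builders who take turns achieve 0.65. No single-builder lower bound can exceed 0.006 there. To our knowledge, ours are the first lower bounds for learned filters that account for what each builder sees.

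The problem is a form of multiterminal source coding (see Courtade & Weissman, 2014), and our proofs borrow four ideas:

- collecting an encoder's messages on several inputs, as in bounds for simultaneous messages (Babai et al., 2003) and caching (Maddah-Ali & Niesen, 2014);
- the rectangle property of protocols (Yao, 1979);
- rejection sampling (Harsha et al., 2010);
- the linear codes of Körner & Marton (1979).

The new ingredients are a coupling that makes the first idea tight for filters, and the relay filter with its matching bound.

## 2. Technical Preliminaries

Logarithms are base 2. We write $h$ for binary entropy and $D$ for Kullback–Leibler divergence.

### 2.1. Keys and Oracles

As in an ELBF, an item is accessed only through a fully random hash value in $[u]$, its *identifier*, and through the oracles' answers, its *labels*. Oracle $i$ answers in a finite set $\mathcal Z_i$.

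Key $j\in[n]$ has a uniform identifier $X_j$ and labels $Z_j=(Z_{1j},\dots,Z_{kj})\sim P$. A non-key query has a uniform identifier and labels drawn from $Q$. All these draws are independent, and $P$ and $Q$ have full support. Except in Section 5.2, the oracles are *independent*: $P=\prod_iP_i$ and $Q=\prod_iQ_i$. They are *identical* if $(P_i,Q_i)$ does not depend on $i$.

A *binary* oracle answers 1 (accept) or 0 (reject). Its error rates are $F_{N,i}=P_i(0)$ and $F_{P,i}=Q_i(1)$, and we assume $F_{P,i}+F_{N,i}<1$.

### 2.2. Builders

Builder $i$ sees all key identifiers, the labels $(Z_{ij})_{j\in[n]}$, and free shared randomness $\omega$. We consider three models, each containing the previous one.

- **Isolated.** Each builder writes one self-delimiting string from its own view.
- **Sequential.** The builders write in order, and each may read the earlier strings.
- **Interactive.** The builders write bits on a common board in any number of rounds. The board and $\omega$ determine who writes next and when to stop.

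Let $M$ be everything written. The *space* is $R=\mathbb E|M|/n$ bits per key. The oracles are not counted, since the structures that we compare hold the same ones.

The query algorithm is an arbitrary function of $M$, $\omega$, the query's identifier and all $k$ of its labels. It must accept every key with probability one. Its FPR $\epsilon$ is the probability of accepting a non-key query.

Our lower bounds hold for all $n$ and $u$. Our upper bounds take $n\to\infty$ with $u\ge n^3$ and the other parameters fixed, and they omit $o(1)$ terms in $R$ and $\epsilon$. In constructions we may therefore assume distinct identifiers: on a collision among the keys, a flag tells the query algorithm to accept everything.

### 2.3. Two Tools

For distributions $V,U$ and a function $\varphi\ge0$, Jensen's inequality gives

$$\mathbb E_V\log\varphi\le D(V\|U)+\log\mathbb E_U\varphi.\tag{1}$$

**Lemma 2.1** (Harsha et al., 2010). *Let $U,V$ be distributions on a finite set with $d=D(V\|U)<\infty$. Given an infinite sequence of independent samples from $U$, one can select an index so that the selected sample has law $V$. The index has a self-delimiting encoding, not depending on $V$, of expected length at most $d+2\log(d+1)+O(1)$.*

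We place the samples in $\omega$ and say that a builder *samples $V$ against $U$*. A reader need not know $V$ to recover the sample. We use the lemma a bounded number of times, each with fresh randomness and $d=O(n)$, so the overhead is $o(n)$.

For example, let $U$ put each identifier in a set independently with probability $2^{-r}$, and let $V$ do the same but always include certain keys. This gives an *ideal filter of rate $r$*, with FPR $2^{-r}$ at $r$ bits per stored key, for any real $r\ge0$. We use ideal filters in all ELBFs. Classical Bloom filters would cost the usual extra factor of about 1.44.

## 3. Ensemble Filters with Isolated Builders

### 3.1. The Optimal ELBF

We describe ELBFs in a form that also covers score oracles. For each oracle $i$ and label $a\in\mathcal Z_i$, an ideal filter of rate $r_i(a)\ge0$ stores the keys with that label. A query is accepted if, for every $i$, it passes the filter of its $i$th label. The space and FPR are

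$$R_E=\sum_i\sum_aP_i(a)r_i(a),\qquad \epsilon_E=\prod_i\sum_aQ_i(a)2^{-r_i(a)}.$$

Fix a *pivot* $c\ge1$. Choose $\lambda_i\ge1$ so that

$$V_i(a)=\min\{cP_i(a),\lambda_iQ_i(a)\}\tag{2}$$

is a probability distribution, and put

$$r_i(a)=\log\frac{\lambda_iQ_i(a)}{V_i(a)},\qquad \Psi(c)=\sum_iD(V_i\|Q_i).$$

Branch $i$ then has FPR $1/\lambda_i$. Since $V_i(a)=cP_i(a)$ whenever $r_i(a)>0$, we have $c\,\mathbb E_{P_i}r_i=\mathbb E_{V_i}r_i=\log\lambda_i-D(V_i\|Q_i)$. Summing over $i$ gives

$$\log(1/\epsilon_E)=cR_E+\Psi(c).\tag{3}$$

For any other rates, (1) and $V_i\le cP_i$ give (3) with "$\le$" in place of "$=$". Hence this ELBF is optimal among ELBFs.

Every FPR in $(0,1)$ arises in this way. For $c>1$, the value $\lambda_i$ is unique and continuous in $c$. It equals 1 for large $c$ and tends to $\max_aP_i(a)/Q_i(a)$ as $c\downarrow1$. At $c=1$, this limit and all larger values are admissible.

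For binary oracles and $c>1$, only rejected keys are stored, and $c$ is the auxiliary variable in Equation (8) of Lin & Chen (2025). The case $c=1$ is their sandwiched ELBF.

### 3.2. Lower Bound

The space of an arbitrary isolated structure cannot be bounded branch by branch. All builders know the same identifiers, so their strings may be useless separately and informative together, as happens in Section 5.2.

Instead, we run each builder on several coupled copies of its labels. Every choice of one copy per oracle is a correctly distributed input. For each key, however, there is a choice under which its labels resemble those of a non-key. The replicated strings therefore solve a harder filtering problem. We state the resulting bound for builders who may see several oracles.

**Lemma 3.1** (Replication). *Let the oracles be independent, and let $\mathcal J$ be a family of subsets of $[k]$. For each $J\in\mathcal J$, suppose an isolated builder sees the oracles in $J$ and writes $R_J$ bits per key in expectation. If $m_i$ are positive integers and $V_i\le m_iP_i$ are probability distributions, then the FPR satisfies*

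$$\log(1/\epsilon)\le\sum_{J\in\mathcal J}R_J\prod_{i\in J}m_i+\sum_iD(V_i\|Q_i).$$

When all $m_i=1$, this is the familiar single-builder bound that the oracles save at most $D(P\|Q)$ bits per key. Larger $m_i$ capture the cost of isolation. Comparing with (3) gives our first main result, proved together with the lemma in Appendix A.

**Theorem 3.2.** *Let the oracles be independent. Consider an ELBF of pivot $c$ with space $R_E$ and FPR $\epsilon_E$, and any isolated structure with space $R$ and FPR $\epsilon$.*

*(a) If $\epsilon\le\epsilon_E$, then $R\ge(c/\lceil c\rceil)R_E$. Thus the ELBF is always within a factor 2 of the optimal space, and it is exactly optimal when $c$ is an integer.*

*(b) Suppose the oracles are binary and $(\lfloor c\rfloor+1)F_{N,i}\le1/2$ for all $i$. If $R\le R_E$, then*

$$\epsilon_E\le\epsilon\cdot\exp\Big(\frac1{4\lfloor c\rfloor}\sum_iF_{N,i}\Big).$$

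For instance, take five oracles with $F_{N,i}=0.05$ and $2\le c<10$. The FPR of the ELBF then exceeds that of the best isolated structure of the same size by at most 3.2%.

## 4. Ensemble Filters with Builders Who Take Turns

In effect, an ELBF's backup filter selects the identifiers on which its oracle has a veto. These selections are independent across branches, so some non-keys face many vetoes and others face none. Builders who take turns can give every identifier a prescribed number of vetoes.

### 4.1. Design

A *box* is a product $B=B_1\times\dots\times B_k$ with $B_i\subseteq\mathcal Z_i$, possibly empty. Define

$$G_k(\epsilon)=\max\{\mathbb E\,P(B):\ \mathbb E\,Q(B)\le\epsilon\},$$

where the maximum is over random boxes. This is the ROC curve of randomized conjunctions of tests on single oracles. For identical oracles, $G_k$ increases with $k$ to a limit $G$.

Let the oracles be identical. Fix an integer $s$ and a distribution $\mu$ on boxes with $s$ factors that attains $G_s(\epsilon)$. Put $\nu(B)=\mu(B)P(B)/G_s(\epsilon)$. The *tasks* of a nonempty box are its factors other than $\mathcal Z_1$, taken in order. Fix $\pi\in(0,1)$ with $\pi\le P_1(T)$ for every task $T$ that occurs.

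The *relay filter* on $k$ oracles works as follows.

- **Initialization.** Builder 1 gives every identifier $x$ an independent box $B^x$, drawn from $\nu$ for keys and from $\mu$ otherwise. It samples this assignment against the one that uses $\mu$ everywhere. All tasks start out pending.
- **Turn $i=1,\dots,k$.** Builder $i$ draws a set $C_i\subseteq[u]$ with independent memberships. A key $j$ whose first pending task is $T$ is included with probability $\pi/P_1(T)$ if $Z_{ij}\in T$, and with probability 0 otherwise. Every other identifier is included with probability $\pi$. The builder samples $C_i$ against the distribution that uses $\pi$ everywhere. For each $x\in C_i$, the first pending task of $x$, if any, is *assigned to oracle $i$* and stops being pending.
- **Query $(x,z)$.** Reject if $B^x$ is empty, or if some task $T$ of $x$ is assigned to an oracle $i$ with $z_i\notin T$. Otherwise accept.

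Builder $i$ can compute all pending tasks from the earlier strings, so the construction is sequential. There are no false negatives, because a key's box is nonempty and its tasks go only to oracles that satisfy them.

### 4.2. Optimality

**Theorem 4.1.** *For $k$ independent oracles, every interactive structure with FPR $\epsilon$ has space $R\ge\log(1/G_k(\epsilon))$.*

**Theorem 4.2.** *Let the oracles be independent and identical, and fix $\epsilon\in(0,1)$. As $k\to\infty$, the optimal sequential space and the optimal interactive space both converge to*

$$\log(1/G(\epsilon)).$$

*The limit is attained by relay filters combined with an ideal filter of vanishing rate. For binary oracles, $G$ is the piecewise linear function through the points $(F_P^s,(1-F_N)^s)$, $s=0,1,2,\dots$.*

The proofs are in Appendix B. To compare the two models for identical binary oracles, put

$$K=\frac{1-F_P}{F_N},\qquad\rho=\frac{\log F_P}{\log(1-F_N)}.$$

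**Comparison with ELBFs.** Since $\Psi(K)=0$, every ELBF takes at least $\log(1/\epsilon)/K$ bits per key. On $[F_P,1)$, strict concavity gives $G(\epsilon)=1-(1-\epsilon)/K>\epsilon^{1/K}$. The identity $G(F_P\epsilon)=G(F_P)G(\epsilon)$ extends this inequality to all of $(0,1)$. With enough oracles, the relay filter is therefore strictly smaller than every ELBF.

**Comparison with all isolated structures.** Lemma 3.1 with $V_i=Q_i$ and $m_i=\lceil K\rceil$ shows that isolated builders need at least $\log(1/\epsilon)/\lceil K\rceil$ bits per key. At $\epsilon=F_P^s$, the relay filter's limit is $\log(1/\epsilon)/\rho$. The ratio $\rho/\lceil K\rceil$ is unbounded as $F_P\to0$ with $F_N$ fixed.

**Weak oracles.** The polygon $G$ is inscribed in the concave curve $\epsilon^{1/\rho}$, so every interactive structure needs at least $\log(1/\epsilon)/\rho$ bits per key. If $F_P=F_N=\frac12-\gamma$, then $\rho=1+O(\gamma)$ as $\gamma\to0$. However many such oracles there are, builders who see one each save only an $O(\gamma)$ fraction of the space of a plain filter. In this regime the factor 2 in Theorem 3.2 improves to $1+O(\gamma)$.

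## 5. Extensions and Variants

Both results of this section are proved in Appendix C.

### 5.1. Builders Who See Several Oracles

Let $R_{k,g}(\epsilon)$ be the optimal space when any number of isolated builders each see at most $g$ of the $k$ oracles. Their sets of oracles may overlap.

**Theorem 5.1.** *For independent identical binary oracles, fixed $g\ge1$ and fixed $\epsilon\in(0,1)$,*

$$\frac{\log(1/\epsilon)}{\lceil K\rceil^g}\le\inf_kR_{k,g}(\epsilon)=\lim_{k\to\infty}R_{k,g}(\epsilon)\le\frac{\log(1/\epsilon)}{K^g}.$$

*In contrast, let $\eta=\exp(-k(1-F_P-F_N)^2/2)$. If $\eta\le\epsilon/2$, then $R_{k,k}(\epsilon)\le\eta\log(2/\epsilon)$.*

For 90% accurate oracles, each additional oracle in a builder's view thus divides the limiting space by exactly 9.

### 5.2. Correlated Oracles

For correlated oracles, Lin & Chen (2025) proposed ELBF++. In it, a group of oracles shares one filter, which holds the keys missed by any member of the group. A different use of correlation can be far more effective, even with isolated builders.

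**Theorem 5.2.** *For every integer $t\ge3$, there are two binary oracles, independent on non-keys and correlated on keys, such that the following hold at FPR $2^{-t}$.*

*(a) Some isolated structure uses 10 bits per key.*

*(b) Every ELBF and ELBF++, sandwiched or not, uses at least $t/2$ bits per key.*

*(c) For independent oracles with the same error rates, every isolated structure uses at least $t/2$ bits per key.*

Each builder's view has the same distribution in (a) and (c). Hence no argument that uses only the individual views can prove Theorem 3.2.

## 6. Numerical Comparison

Table 1 evaluates our formulas on the example from the introduction. The entries are calculated values for $n\to\infty$, with lower bounds rounded down and upper bounds rounded up.

*Table 1.* Bits per key for $k=24$ independent oracles with $F_P=F_N=0.1$, at $\epsilon=10^{-3}$.

| Builders | Lower bound | Upper bound | Construction |
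|---|---|---|---|
| No oracles | 9.96 | 9.97 | ideal filter |
| Isolated | 1.10 | 1.13 | ELBF |
| Sequential or interactive | 0.45 | 0.65 | relay filter |
| One builder sees all oracles | – | 0.006 | majority vote and one backup |

The relay filter here gives every identifier three tasks $\{1\}$ and uses $\pi=1/2$. By (5) in Appendix B, its space is at most $6(1-0.9\,h(5/9))<0.649$. Its FPR is $\mathbb E\,[0.1^{\min(3,N)}]<1.0004\cdot10^{-3}$, where $N\sim\mathrm{Bin}(24,1/2)$. An ideal filter of rate 0.001 removes the excess.

## 7. Conclusion

For independent oracles, the gap between the ELBF and a jointly built filter is due to isolation, up to a factor of at most 2. Letting each builder read the earlier backups changes the optimum. For many identical oracles, one such pass is as good as unlimited interaction.

Three matters remain open. We do not know whether the ELBF is exactly optimal at non-integer pivots. We have not determined the interactive optimum for a fixed number of oracles. Finally, our constructions use free randomness and exhaustive search, and we make no claim about their running time.

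## References

Babai, L., Gál, A., Kimmel, P. G., and Lokam, S. V. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.

Bercea, I. O., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. arXiv:2205.14894, 2022.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. Exact and approximate membership testers. *STOC*, 1978.

Courtade, T. A. and Weissman, T. Multiterminal source coding under logarithmic loss. *IEEE Trans. Inf. Theory*, 2014.

Guo, A. and Li, J. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

Körner, J. and Marton, K. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.

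Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. *SIGMOD*, 2018.

Lin, M. and Chen, L. Ensemble learned Bloom filters: Two oracles are better than one. *ICML*, PMLR 267:37762–37779, 2025.

Maddah-Ali, M. A. and Niesen, U. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 2014.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. *NeurIPS*, 2018.

Sato, A. and Matsui, Y. Cascaded learned Bloom filter for optimizing model-filter size balance and fast rejection. arXiv:2502.03696, 2025.

Vaidya, K., Knorr, E., Kraska, T., and Mitzenmacher, M. Partitioned learned Bloom filters. *ICLR*, 2021.

Yao, A. C. Some complexity questions related to distributive computing. *STOC*, 1979.

## A. Proofs for Section 3

We use two standard facts. The entropy of a self-delimiting string is at most its expected length. For independent $Y_1,\dots,Y_n$, we have $I(Y_1,\dots,Y_n;W)\ge\sum_jI(Y_j;W)$.

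There are finitely many inputs, each of positive probability. Hence, for almost every $\omega$, a structure has no false negatives on any input.

### A.1. Proof of Lemma 3.1

Let $f(a)$ be the probability that a non-key query with label vector $a$ is accepted, so that $\epsilon=\mathbb E_Qf$. We have $f(a)>0$, since with positive probability the query has the same identifier and labels as a key. Put $V=\prod_iV_i$ and $m_J=\prod_{i\in J}m_i$.

**The coupling.** Draw the identifiers and $\omega$ as in the model. Independently for each oracle $i$ and key $j$, create labels $Z_{ij}^1,\dots,Z_{ij}^{m_i}$ as follows.

1. Draw $A_{ij}\sim V_i$ and an independent uniform index $\zeta_{ij}\in[m_i]$.
2. Set $Z_{ij}^{\zeta_{ij}}=A_{ij}$.
3. Draw the other copies, if any, independently from $(m_iP_i-V_i)/(m_i-1)$.

The last expression is a distribution because $V_i\le m_iP_i$. Each copy has law $V_i/m_i+(m_iP_i-V_i)/m_i=P_i$.

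Fix $\alpha\in\prod_i[m_i]$. The array $Z^\alpha=(Z_{ij}^{\alpha_i})_{i,j}$ has independent entries with laws $P_i$. Since the oracles are independent, it has exactly the law of a true input.

Run the builders on $Z^\alpha$, using the same identifiers and $\omega$ for all $\alpha$, and call the result $M^\alpha$. Builder $J$ depends on $\alpha$ only through $(\alpha_i)_{i\in J}$. All the $M^\alpha$ can therefore be read from a list $L$ containing $m_J$ strings from each builder $J$, and

$$H(L\mid\omega)\le n\sum_Jm_JR_J.$$

**The information in the list.** Put $W=(L,\omega)$ and $Y_j=(X_j,A_j,\zeta_j)$, where $A_j=(A_{ij})_i$ and $\zeta_j=(\zeta_{ij})_i$. Say that $W$ *covers* $(x,a,\alpha)$ if the query $(x,a)$ is accepted on $M^\alpha$.

In the array $Z^{\zeta_j}$, key $j$ has labels $A_j$. So $W$ covers $Y_j$ with probability one. On the other hand, each $(M^\alpha,\omega)$ has the true law. So a copy of $Y_j$ that is independent of $W$ is covered with probability $f(a)$, given that its label vector is $a$.

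Apply (1) to the joint law of $(Y_j,W)$ and the product of its marginals, with $\varphi=\mathbf 1[\text{covered}]/f(a)$. Under the product law, $\varphi$ has mean 1. Hence

$$I(Y_j;W)\ge\mathbb E_V\log(1/f).$$

The $Y_j$ are independent of each other and of $\omega$, so

$$n\sum_Jm_JR_J\ge H(L\mid\omega)\ge I(Y_1,\dots,Y_n;W)\ge n\,\mathbb E_V\log(1/f).$$

A second application of (1) gives $\mathbb E_V\log(1/f)\ge\log(1/\epsilon)-D(V\|Q)$. Finally, $D(V\|Q)=\sum_iD(V_i\|Q_i)$. ∎

### A.2. Proof of Theorem 3.2

(a) The distributions in (2) satisfy $V_i\le\lceil c\rceil P_i$. By (3) and Lemma 3.1,

$$cR_E+\Psi(c)=\log(1/\epsilon_E)\le\log(1/\epsilon)\le\lceil c\rceil R+\Psi(c).$$

(b) Write $c=m+\theta$ with $m=\lfloor c\rfloor$. Apply Lemma 3.1 with the distributions of pivot $m$ and of pivot $m+1$, and average the two bounds with weights $1-\theta$ and $\theta$. This gives

$$\log(1/\epsilon)\le cR+(1-\theta)\Psi(m)+\theta\Psi(m+1).$$

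Subtracting (3) and using $R\le R_E$,

$$\log(\epsilon_E/\epsilon)\le(1-\theta)\Psi(m)+\theta\Psi(m+1)-\Psi(c).\tag{4}$$

For a binary oracle at pivot $y$, (2) gives $V_i(0)=\min\{yF_{N,i},1-F_{P,i}\}$. Measured in nats, $D(V_i\|Q_i)$ is continuously differentiable in $y$. Its second derivative is $F_{N,i}/(y(1-yF_{N,i}))$ while $yF_{N,i}<1-F_{P,i}$, and 0 afterwards. On $[m,m+1]$ this is at most $2F_{N,i}/m$.

On a unit interval, a chord lies above such a function by at most one eighth of the bound on its second derivative. The right side of (4) is therefore at most $\sum_iF_{N,i}/(4m)$ nats. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Put $W=(M,\omega)$, and write $X$ and $Z$ for all key identifiers and labels. For an identifier $x$, consider the boxes $B$ such that $(x,z)$ is accepted for every $z\in B$. Let $\varphi(x,W)$ be the largest value of $P(B)$ among them.

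Let $X'$ be a fresh uniform identifier. A maximizing box for $(X',W)$ is a random box with $\mathbb E\,Q(B)\le\epsilon$. Therefore $\mathbb E\,\varphi(X',W)\le G_k(\epsilon)$, and (1) gives

$$I(X_j;W)\ge\mathbb E\log\varphi(X_j,W)-\log G_k(\epsilon).$$

Now fix $X$ and $W$. A label array produces the board $M$ exactly when every builder, given its own labels, would write its own bits of $M$. The arrays that produce $M$ thus form a product set over the oracles. Projecting this set to key $j$ gives a box $B^{(j)}$, determined by $(X,W)$, that contains $Z_j$.

Every $z\in B^{(j)}$ is the label vector of key $j$ in some input that produces $M$, so $(X_j,z)$ must be accepted. Hence $P(B^{(j)})\le\varphi(X_j,W)$. Given $(X,W)$, the law of $Z_j$ is supported on $B^{(j)}$, so its divergence from $P$ is at least $\log(1/P(B^{(j)}))$. It follows that

$$I(Z_j;X,W)\ge-\mathbb E\log\varphi(X_j,W).$$

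Since $X$, $Z$ and $\omega$ are independent,

$$\begin{aligned}nR\ge I(X,Z;W)&=I(X;W)+I(Z;X,W)\\&\ge\sum_j\big(I(X_j;W)+I(Z_j;X,W)\big)\ge n\log(1/G_k(\epsilon)).\qquad∎\end{aligned}$$

### B.2. Proof of Theorem 4.2

The lower bound follows from Theorem 4.1 and $G_k\le G$. For the upper bound we analyze the relay filter.

**False positives.** A non-key identifier $x$ has $B^x\sim\mu$ and lies in each $C_i$ independently with probability $\pi$. These choices are independent of its labels. If $x$ lies in at least $s$ of the sets, all its tasks are assigned to distinct oracles, and it is accepted with probability $Q(B^x)$. The FPR is therefore at most

$$\epsilon'=\epsilon+\Pr[\mathrm{Bin}(k,\pi)<s].$$

An additional ideal filter on all keys, of rate $\log(\epsilon'/\epsilon)$, brings it down to $\epsilon$. This rate tends to 0 as $k\to\infty$.

**Space.** By Lemma 2.1, initialization costs $D(\nu\|\mu)$ bits per key. In turn $i$ both distributions are products, so their divergence is a sum over the keys with a pending task.

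Consider such a key $j$, with first pending task $T$, and put $p=P_1(T)$. Its label $Z_{ij}$ is independent of everything sampled before turn $i$. Given that history, its expected contribution to the divergence is

$$\kappa(p,\pi)=p\,D\big(\mathrm{Ber}(\pi/p)\,\|\,\mathrm{Ber}(\pi)\big)+(1-p)\log\frac1{1-\pi}=h(\pi)-p\,h(\pi/p).$$

Given the same history, the task is assigned in this turn with probability $p\cdot\pi/p=\pi$. Conditional on the boxes, each task is therefore first in line for at most $1/\pi$ turns in expectation. The space of the relay filter is at most

$$D(\nu\|\mu)+\mathbb E_{B\sim\nu}\sum_{\text{tasks }T\text{ of }B}\frac{\kappa(P_1(T),\pi)}\pi,\tag{5}$$

for every $k$.

As $\pi\to0$ we have $h(\pi)=\pi\log(e/\pi)+O(\pi^2)$, and so $\kappa(p,\pi)/\pi\to\log(1/p)$. Thus (5) tends to

$$\mathbb E_\nu\log\frac{P(B)}{G_s(\epsilon)}+\mathbb E_\nu\log\frac1{P(B)}=\log\frac1{G_s(\epsilon)}.$$

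Letting $k\to\infty$, then $\pi\to0$, and then $s\to\infty$ proves the limit.

**Binary oracles.** Let $\Lambda$ be the stated polygon, with $\Lambda(0)=0$. Its vertices lie on the curve $y=x^{1/\rho}$, and $\rho>1$, so $\Lambda$ is increasing and concave.

Suppose a nonempty box requires $s$ accepts and $s'$ rejects, and put $\beta=(1-F_P)^{s'}\le1$. Since $F_N<1-F_P$,

$$P(B)=F_N^{s'}(1-F_N)^s\le\beta\Lambda(F_P^s)\le\Lambda(\beta F_P^s)=\Lambda(Q(B)).$$

The empty box also satisfies $P(B)\le\Lambda(Q(B))$. Jensen's inequality now gives $G\le\Lambda$. Equality is attained by mixing a box that requires only $s$ accepts with one that requires only $s+1$ accepts. ∎

## C. Details of Extensions and Variants

### C.1. Proof of Theorem 5.1

Extra oracles can be ignored, so $R_{k,g}$ is nonincreasing in $k$. Since $Q_i\le KP_i$, Lemma 3.1 with $V_i=Q_i$ and $m_i=\lceil K\rceil$ gives the lower bound.

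For the upper bound, form $\ell=\lfloor k/g\rfloor$ disjoint groups of $g$ oracles. For each group, store the keys rejected by *all* its members in an ideal filter of rate $r$. A query must pass this filter whenever all members of the group reject it.

With $q=(1-F_P)^g$, the FPR is $(1-q+q2^{-r})^\ell$. For large $\ell$, choose $r$ to make this equal to $\epsilon$. Then $\ell r\to\log(1/\epsilon)/q$, so the space $\ell rF_N^g$ tends to $\log(1/\epsilon)/K^g$.

For the last claim, call an item *suspect* if at least a $(F_N+1-F_P)/2$ fraction of the oracles reject it. By Hoeffding's inequality, a key is suspect with probability at most $\eta$, and a non-key fails to be suspect with probability at most $\eta$. Store the suspect keys at rate $\log(2/\epsilon)$, test suspect queries against this filter, and accept all other queries. The FPR is at most $\eta+\epsilon/2\le\epsilon$. ∎

### C.2. Proof of Theorem 5.2

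On keys, let $P(0,0)=P(1,1)=1/t$ and $P(0,1)=P(1,0)=1/2-1/t$, so that $F_N=1/2$. On non-keys, let the oracles be independent with $F_P=2^{-t-2}$.

(a) Use $\omega$ to give every identifier a uniform bucket in $[n]$ and a uniform $t$-bit fingerprint. Also draw a uniform matrix $S$ over $\mathbb F_2$ with $\lceil3n/t\rceil$ rows and $n$ columns. Both builders order the keys by bucket, breaking ties by index.

Let $\Phi$ be the $n\times t$ matrix of key fingerprints in this order. Obtain $\Phi_1$ from $\Phi$ by zeroing the rows of keys that oracle 1 rejects. Obtain $\Phi_2$ by zeroing the rows of keys that oracle 2 accepts.

Builder $i$ writes its $n$ labels and the matrix $S\Phi_i$. Builder 1 also writes the bucket sizes in unary, using $2n$ bits. The total is at most $10n+2t$ bits.

From the labels, the query algorithm knows the set $\mathcal D$ of positions at which the oracles agree. The matrix $\Phi_1+\Phi_2$ equals $\Phi$ on the rows in $\mathcal D$ and is zero elsewhere. With probability $1-o(1)$ we have $|\mathcal D|\le2.5n/t$, and the columns of $S$ indexed by $\mathcal D$ are linearly independent. In that case $S\Phi_1+S\Phi_2$ determines the fingerprints of all keys in $\mathcal D$.

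The algorithm accepts if these columns are dependent, or if either oracle accepts the query. Otherwise it accepts exactly when some key with labels $(0,0)$ has the query's bucket and fingerprint. There are no false negatives, and the FPR is at most

$$2F_P+2^{-t}/t+o(1)\le\tfrac56\cdot2^{-t}+o(1).$$

(b) Every filter in these designs, whether initial, separate or shared, holds at least half of the keys in expectation. If the rates sum to $r$, the space is at least $r/2$. A query that passes all the filters is accepted whatever its labels, so the FPR is at least $2^{-r}$. Hence $r\ge t$.

(c) Here $K=2(1-F_P)\in(1,2)$, so the bound follows from Theorem 5.1 with $g=1$. ∎
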